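\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Exc}{\operatorname{Exc}}

\title{Conformalized Margin-Adaptive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can an imaging system stop early and still be as reliable on complex images as on simple ones? \citet{yang} bound the conditional coverage gap of their stopping rule by a bias term plus a noise term, for a fixed bandwidth and an additive model with continuous errors. Stopping times lie on a grid, however, and we show that their rule can then undercover by a constant even when the bias is zero. We develop \emph{Conformalized Margin-Adaptive Sensing} (CoMAS), which keeps finite-sample marginal validity, selects its bandwidth from the data, and allows sequential decisions. For every distribution, its coverage gap and excess sampling rate are controlled by the best bandwidth, and noise counts only when it exceeds a margin created by the grid. For $\beta$-smooth risks in $d$ dimensions, under a margin condition, one rule attains the average error $n^{-\min\{\beta/d,\,2\beta/(2\beta+d)\}}$ for all $\beta$ at once, up to logarithms. This is faster than the rate $n^{-\beta/(2\beta+d)}$ known for localized conformal prediction, and it is minimax optimal for $\beta\ge1$.
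\end{abstract}

\section{Introduction}

Measurements are expensive in many imaging systems. A scanner that stops early saves time, but its reconstruction may miss details that matter. The right moment to stop differs across images, and the system cannot read it off the reconstruction error, because the true image is unknown. A guarantee that holds on average offers limited protection, since the failures may concentrate on the most complex images.

\citet{yang} address this problem with Conformalized Rate-Adaptive Sensing (CoRAS). They summarize the early reconstruction path in a state and calibrate a stopping time using images with similar states. They prove marginal validity and approximate validity conditional on the state. They also point out three limitations. The conditional theorem treats grid-valued errors as continuous. It requires a fixed bandwidth, because a uniform version of its proof would pay for the worst bandwidth under consideration. Finally, the rule makes its decision only once. A fourth question is how many measurements the guarantee costs, since acquiring everything always has perfect coverage.

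The grid looks like a technical obstacle, but it can be turned into an advantage. The cheapest valid rule randomizes between two stopping times, and its risk and cost are both linear in the mixing probability. Noise in that probability is therefore harmless as long as the probability stays between zero and one. The room that this leaves can be spent on a small bandwidth with little bias.

\subsection{Overview}

We turn this observation into \emph{Conformalized Margin-Adaptive Sensing} (CoMAS). A pilot step finds the two stopping times and estimates the available room, which we call the margin. A vertical step repeatedly corrects the mixing probability, using the smallest bandwidth whose noise fits inside the margin. A conformal step then secures marginal validity.

Our main result, Theorem~\ref{thm:main}, replaces a coverage bound of the form $\text{bias}+\text{noise}$ at a fixed bandwidth by one of the form
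\[
\min_{\text{bandwidths}}\bigl\{\text{bias}+(\text{noise}-\text{margin})_+\bigr\}.
\]
The same quantity bounds the excess sampling rate. The theorem needs no additive model, density, or smoothness. For Lipschitz risks and one continuous state coordinate, it gives the average rate $n^{-2/3}$ under a margin condition, up to logarithms. This is below even the noise term $\sqrt{\log n/n}$ of \citet{yang}. For infinitely smooth risks and margins bounded away from zero, the error decays faster than every power of $n$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:grid} describes the stopping problem on a grid. Section~\ref{sec:method} presents CoMAS and its guarantees. Section~\ref{sec:rates} derives rates and matching lower bounds, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendix.

\section{Related work}\label{sec:related}

Conformal prediction gives marginal coverage under exchangeability \citep{vovk}, while useful distribution-free conditional coverage is impossible in general \citep{lei,barber}. Localized methods approximate it \citep{guan,hore}. The finite-sample analyses closest to ours are \citet{min} and \citet{conrad}. For scores with a density, they bound the coverage gap at bandwidth $h$ by $h^\beta+(nh^d)^{-1/2}$ up to logarithms, with $\beta=1$ in the former and $\beta\le1$ in the latter. Tuning with known $\beta$ gives $n^{-\beta/(2\beta+d)}$. \citet{conrad} also bound the length error, and their bounds hold with high probability over the calibration sample. That mode of guarantee is stronger than ours, which averages over the sample as in \citet{yang} and \citet{min}. For general losses, \citet{son} prove asymptotic conditional validity, and \citet{resende} bound the gap through the error of a fitted risk curve. Our bound can be polynomially smaller than that estimation error.

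Our conformal step follows the practice of calibrating the level of a fitted conditional distribution \citep{romano,chernozhukov} within a nested family \citep{gupta}. Its marginal validity is standard. What we add is that its fluctuations cancel, so it does not impose a root-$n$ error. Sequential acquisition has been studied with coverage across stages \citep{li} and with coverage given the acquired modalities \citep{baghi}. Those guarantees concern different events from ours.

The other steps also have predecessors. The pilot uses the selection rule of \citet{gl}. Margin conditions give fast rates in classification \citep{audibert}, where \citet{balsubramani} choose the smallest neighborhood in which a vote is significant. Iterated calibration of a prediction level goes back to \citet{beran}. Our update resembles that of \citet{gibbs}, and it uses the fact that constant-step stochastic approximation has no stationary bias in linear problems \citep{dieuleveut}. Local linearity of a nondegenerate linear program yields fast rates in constrained decision processes \citep{jiang} and restless bandits \citep{gast}. We use it to choose a bandwidth whose bias is too small to be detected from the data.

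\section{Stopping times on a grid}\label{sec:grid}

\subsection{Image reconstruction}

Let $Y_1,\ldots,Y_n$ be calibration images and $Y_{n+1}$ a test image. Step $t$ has sampling rate $\theta_t$, where $0<\theta_1<\cdots<\theta_{t_{\max}}\le1$. A fixed reconstruction model has loss $L_i(t)$ on image $i$ at step $t$. Following \citet{yang}, we assume throughout that $L_i(t)$ is nonincreasing and that $L_i(t_{\max})\le c$, where $c$ is the target error. We fix $\alpha\in(0,1/2]$.

Each image is acquired up to a time $t_0<t_{\max}$, when its state $S_i$ is computed. In CoRAS, $S_i=(\hat T_i^H,\hat\Omega_i)$ consists of a grid-valued horizontal prediction of the stopping time and the entropy of the current reconstruction. Our guarantees allow any state. Write $T_i^\star=\min\{t\ge t_0:L_i(t)\le c\}$.

\subsection{The fixed-bandwidth guarantee}

For each trial value $t$ of $T_{n+1}^\star$, CoRAS forms residuals $e_j=T_j^\star-\hat T_j^H$ and scores $e_j-\sum_{k\ne j}\omega_{jk}e_k$. Here $\omega_{jk}$ are normalized Gaussian kernel weights on the states. It retains $t$ if more than a fraction $\alpha$ of the $n+1$ scores are at least the test score, and it stops at the largest retained value.

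Suppose $e_j=m_n(S_j)+\xi_j$, where $m_n$ has norm at most $\Lambda$ in the reproducing kernel Hilbert space (RKHS) of a bounded kernel $\kappa$. Suppose the $\xi_j$ are i.i.d., centered, sub-Gaussian, independent of the states, and have a density bounded by $M$. For a fixed bandwidth $g$, \citet{yang} bound the conditional coverage gap by
\begin{equation}\label{eq:old}
4M\Lambda\,\E[D_{\kappa,n}\mid S_{n+1}]+\eta_g\sqrt{\frac{\log n}{n}},
\qquad
D_{\kappa,n}=\max_j\Bigl\|\kappa(S_j,\cdot)-\sum_{k\ne j}\omega_{jk}\kappa(S_k,\cdot)\Bigr\|,
\end{equation}
where $\eta_g$ is a constant. Integer residuals cannot satisfy the density condition, which they present as an idealization. The next result shows that this idealization matters. Let $d_\kappa(s,s')=\|\kappa(s,\cdot)-\kappa(s',\cdot)\|$. The state space is bounded, so $\omega_{jk}\ge c_g/n$ for some $c_g>0$.

\begin{proposition}\label{prop:failure}
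(i) For a fixed bandwidth, $D_{\kappa,n}\ge(c_g/2)\max_{j,k}d_\kappa(S_j,S_k)$.

(ii) For every $p\in(\alpha,1)$, there is a law of $(S,T^\star)$ satisfying all the conditions above except the density condition, with $D_{\kappa,n}=0$, under which the coverage of CoRAS at a state of probability $\alpha$ converges to $1-p/2$. This holds for any selection of the bandwidth from a fixed finite grid.
\end{proposition}

By part (i), more calibration images do not drive the first term of \eqref{eq:old} to zero. By part (ii), nominal coverage of $90\%$ can be $55\%$ in the limit when that term is absent. A general guarantee on the grid therefore requires a different rule.

\subsection{Oracle stopping rule and margin}\label{sec:oracle}

Fix $N\ge2$ \emph{candidates}: stopping times $t_0\le\tau_1\le\cdots\le\tau_N=t_{\max}$ of the observed reconstruction path. The setting of CoRAS corresponds to the \emph{fixed times} $\tau_k=t_0+k-1$. A candidate may instead revisit its decision at every step, for example by stopping when an updated prediction of the loss first falls below a threshold.

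Let $Z_{ik}$ indicate that the loss of image $i$ exceeds $c$ at $\tau_k$, and let $\Theta_{ik}$ be its sampling rate at $\tau_k$. For a fixed version of the conditional law, define the risks and costs
\[
r_k(s)=\E[Z_{ik}\mid S_i=s],\qquad v_k(s)=\E[\Theta_{ik}\mid S_i=s].
\]
We call $\mu=(r_k,v_k)_{k\le N}\in[0,1]^{2N}$ a \emph{table} if $r_k$ is nonincreasing, $v_k$ is nondecreasing, and $r_N=0$. Its \emph{frontier} is
\[
\Phi(u)=\min\Bigl\{\sum_kp_kv_k:\ p\text{ a probability vector},\ \sum_kp_kr_k\le u\Bigr\},\qquad u\ge0.
\]
This function is convex, nonincreasing, and piecewise linear. Write $\Phi_s$ for the frontier of $\mu(s)$. An oracle that knows $\mu(s)$ and chooses among the candidates needs expected rate $\Phi_s(\alpha)$ to be valid at $s$. We evaluate a rule $U$ by
\begin{align*}
\Gap(s)&=\bigl(\Pp\{L_{n+1}(U)>c\mid S_{n+1}=s\}-\alpha\bigr)_+,\\
\Exc(s)&=\bigl(\E[\theta_U\mid S_{n+1}=s]-\Phi_s(\alpha)\bigr)_+ .
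\end{align*}

To treat easy images like the others, add a candidate $0$ that stops at $\tau_1$ but always counts as a failure. Thus $Z_{i0}=r_0=1$ and $v_0=v_1$. The \emph{knots} of a table are the vertices of the lower convex envelope of $(r_k,v_k)_{1\le k\le N}$, together with $0$ if $r_1<1$. Among coinciding points we take the smallest index. The \emph{pair at level} $u\in(0,1)$ consists of the adjacent knots $a<b$ with $r_a>u\ge r_b$. Given a uniform variable $\zeta\in(0,1)$, the \emph{plan at level} $u$ selects $a$ if
\[
\zeta<x(u):=\frac{u-r_b}{r_a-r_b},
\]
and selects $b$ otherwise. It selects $N$ for $u\le0$ and the first knot for $u\ge1$. The selected index is nonincreasing and left-continuous in $u$.

The margin measures the stability of the pair $(a,b)$ of $\mu(s)$ at level $\alpha$. If $r_1(s)\le\alpha$, set $\Delta(s)=\alpha-r_1(s)$. Otherwise, suppressing $s$, define
\begin{equation}\label{eq:margin}
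\begin{gathered}
A_k=(r_a-r_b)(v_k-v_b)+(v_b-v_a)(r_k-r_b),\\
\gamma=\min\Bigl\{v_b-v_a,\ \min_{k\notin\{0,a,b\}}A_k\Bigr\},
\qquad
\Delta=\min\{r_a-\alpha,\ \alpha-r_b,\ \gamma\}.
\end{gathered}
\end{equation}
Here $A_k\ge0$ is twice the area of the triangle formed by candidates $a$, $b$, and $k$. For fixed times, $\Delta(s)$ is positive unless a risk equals $\alpha$ or three points are collinear. We always have $0\le\Delta(s)\le\alpha$.

\section{CoMAS: Conformalized Margin-Adaptive Sensing}\label{sec:method}

Choose a tolerance $\delta\in(0,1/2]$ and bandwidths $g=1,\ldots,G$, ordered from local to global. Set
\[
J=\lceil\log(1/\delta)\rceil,\qquad q=\sqrt{\log(4GN/\delta)},
\]
and take disjoint calibration folds $I_0,\ldots,I_{J+1}$ of size $n_0=\lfloor n/(J+2)\rfloor\ge1$. For $j\le J$, bandwidth $g$ supplies weights $w_i(s;g)$, $i\in I_j$, that sum to one. The weights are measurable functions of $s$ and of the states in $I_0,\ldots,I_J$, and they may be negative. Gaussian, nearest-neighbor, and local polynomial weights all qualify. Their \emph{noise level} is the observable quantity
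\[
\sigma_g(s)=q\max_{j\le J}\Bigl\{\sum_{i\in I_j}w_i(s;g)^2\Bigr\}^{1/2}.
\]
The first two steps are carried out at a given state $s$, which we suppress.

\subsection{Pilot prediction of the frontier}

Let $\hat\mu^g=\sum_{i\in I_0}w_i(s;g)(Z_{ik},\Theta_{ik})_{1\le k\le N}$. Choose the first $g$ that minimizes $\hat B_g+\sigma_g$, where
\[
\hat B_g=\max_{g'\le g}\bigl(\|\hat\mu^g-\hat\mu^{g'}\|_\infty-\sigma_g-\sigma_{g'}\bigr)_+ .
\]
Clip the chosen estimate to $[0,1]$, take running minima of its risks and running maxima of its costs, and set its last risk to zero. This gives the pilot table $\hat\mu=(\hat r_k,\hat v_k)_k$.

All plans used by CoMAS are those of the pilot table. Let $(a,b)$ now be its pair at level $\alpha$, and put
\[
\hat\Delta=\min\{\hat r_a-\alpha,\ \alpha-\hat r_b\}.
\]

\subsection{Repeated vertical correction}

The pilot balances bias against noise. For the correction we accept as much noise as the margin allows and use
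\begin{equation}\label{eq:bandwidth}
\hat g=\min\{g:\sigma_g\le\hat\Delta/8\}.
\end{equation}
Start from $u_0=\alpha$. For $j=1,\ldots,J$ and $k\in\{a,b\}$, let $E_{jk}$ be the weighted residual $\sum_{i\in I_j}w_i(s;\hat g)Z_{ik}-\hat r_k$, clipped to $[-\hat\Delta/4,\hat\Delta/4]$. Update the level by
\begin{equation}\label{eq:update}
u_j=\alpha-x(u_{j-1})E_{ja}-\{1-x(u_{j-1})\}E_{jb}.
\end{equation}
Each update subtracts a fresh estimate of the pilot's error at the current plan. By induction $|u_j-\alpha|\le\hat\Delta/4$, so the pair never changes. If the set in \eqref{eq:bandwidth} is empty, we put $u_J=\alpha$.

\subsection{Conformal calibration of the level}

For $i\in I_{J+1}\cup\{n+1\}$, draw an independent uniform $\zeta_i$. Let $k_i(z)$ be the candidate selected at state $S_i$ by the plan at level $u_J(S_i)-z$. Define the score
\[
W_i=\min\{z\in[-1,1]:Z_{i,k_i(z)}=0\}.
\]
The minimum exists because $k_i$ is nondecreasing and right-continuous, with $k_i(1)=N$. Round $(n_0+1)\alpha$ at random to an adjacent integer $K$, so that $\E K=(n_0+1)\alpha$. Let $\hat z$ be the $K$-th largest score in $I_{J+1}$, with $\hat z=1$ if $K=0$. CoMAS stops the test image at
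\[
\hat U=\tau_{k_{n+1}(\hat z)}.
\]

\begin{theorem}[Marginal validity]\label{thm:marginal}
If the images are exchangeable, then $\Pp\{L_{n+1}(\hat U)\le c\}\ge1-\alpha$.
\end{theorem}

The conditional guarantee involves quantities that the rule does not need to know. Let $P_S$ be the law of the state, and define
\begin{align*}
B_g(s)&=\max_{g'\le g}\ \max_{j\le J}\Bigl\|\sum_{i\in I_j}w_i(s;g')\mu(S_i)-\mu(s)\Bigr\|_\infty,\\
\varsigma&=q\max_{j\le J}\Bigl\{\sum_{i\in I_j}\Bigl(\int\max_g|w_i(s;g)|\,dP_S(s)\Bigr)^2\Bigr\}^{1/2}.
\end{align*}
The first is the largest bias among bandwidths up to $g$. The second is the noise left after averaging over states. It is at least $q/\sqrt{n_0}$, and it has that order when no calibration image has outsized average influence. Set
\begin{equation}\label{eq:eps}
\varepsilon(s)=\delta+\min_{g\le G}\Bigl\{B_g(s)+\Bigl(\sigma_g(s)+\varsigma-\frac{\Delta(s)}{128}\Bigr)_+\Bigr\},
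\qquad
\bar\varepsilon=\int\varepsilon\,dP_S .
\end{equation}

\begin{theorem}[Conditional validity and sampling cost]\label{thm:main}
Suppose the images are i.i.d., with any distribution. There is a constant $C$, depending only on $\alpha$, such that CoMAS satisfies
\[
\Gap(s)+\Exc(s)\le C\,\E\min\{1,\ \varepsilon(s)+\bar\varepsilon\}
\qquad\text{for every state }s .
\]
The expectation is over the calibration states. If $\hat z$ is replaced by zero, the bound holds without $\bar\varepsilon$.
\end{theorem}

The bandwidths are selected from the labels, yet \eqref{eq:eps} contains a minimum over bandwidths. The other states enter through an average, whereas $D_{\kappa,n}$ takes their maximum.

The bias term can be compared with \eqref{eq:old} for fixed times. If each $r_k$ has RKHS norm at most $\Lambda$, the bias of a set of weights is at most $\Lambda\|\kappa(s,\cdot)-\sum_iw_i\kappa(S_i,\cdot)\|$. Alternatively, put the additive model on the grid by letting $T^\star$ be $\lceil\hat T^H+m_n(S)+\xi\rceil$, truncated to $[t_0,t_{\max}]$. Then
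\begin{equation}\label{eq:rounded}
|r_k(s)-r_k(s')|\le M\Lambda\,d_\kappa(s,s')
\end{equation}
for states with equal horizontal predictions. Nonnegative weights on such states have bias at most $M\Lambda\sum_iw_id_\kappa(s,S_i)$. By Proposition~\ref{prop:failure}(i), at the test state this is at most $(2/c_g)M\Lambda D_{\kappa,n}$. Unlike that bound, it can shrink with the neighborhood.

The noise term vanishes once it falls below $\Delta(s)/128$. The theorem also applies when the margin is zero. For a fixed grid of Gaussian bandwidths and $\delta=1/n$, the noise term is then $O(\log n/\sqrt n)$. In that degenerate case, sample splitting costs a factor $\sqrt{\log n}$ relative to \eqref{eq:old}.

Finally, suppose a bound $\eta$ on the gap is known. Acquiring the full image with probability $\eta/(\alpha+\eta)$ then gives exact conditional validity. This preserves Theorem~\ref{thm:marginal} and adds at most $\eta/\alpha$ to the sampling rate.

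\section{Rates and optimality}\label{sec:rates}

\subsection{Unknown smoothness}

Suppose the state lies in $[0,1]^d$, and $c_1|A|\le P_S(A)\le c_2|A|$ for all cubes $A\subset[0,1]^d$ of volume at least $1/n$, where $c_1>0$. This allows finely discrete states. Take $\delta=\exp(-\log^2n)$, and use as bandwidths the dyadic lengths $h\le1$ with $nh^d\ge(\log n)^{4d+5}$. On each fold, use the least-squares weights for a polynomial of degree $J$ in each coordinate, fitted on the dyadic cube of side $h$ containing $s$. Use uniform weights if the fit is not unique.

None of these choices depends on the smoothness or the margin. We write $\lesssim$ for inequalities that hold for large $n$ up to a constant and a power of $\log n$.

\begin{corollary}[Adaptive rates]\label{cor:rates}
Suppose the entries of $\mu$ lie in a $\beta$-H\"older ball, for some $\beta>0$. Then, for every $s$,
\[
\Gap(s)+\Exc(s)\lesssim\psi_n(s)+\int\psi_n\,dP_S,
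\qquad
\psi_n(s)=\min\bigl\{n^{-\beta/(2\beta+d)},\ (n\Delta(s)^2)^{-\beta/d}\bigr\}.
\]
If $P_S\{\Delta\le u\}\le c_3u$ for all $u\ge1/n$, then
\begin{equation}\label{eq:rate}
\int(\Gap+\Exc)\,dP_S\lesssim n^{-\min\{\beta/d,\ 2\beta/(2\beta+d)\}}.
\end{equation}
If $\Delta$ is bounded away from zero, then $\sup_s\{\Gap(s)+\Exc(s)\}\lesssim n^{-\beta/d}$.
\end{corollary}

With no margin condition, CoMAS attains the usual nonparametric rate without a score density or knowledge of $\beta$. For $\beta\ge d/2$, the rate \eqref{eq:rate} is its square. When $d=1$, the margin condition holds, for instance, if $\Delta(s)$ is at least a constant times the distance from $s$ to a finite set.

The state space of CoRAS consists of finitely many copies of $[0,1]$. The same proof applies with $d=1$ when the design condition holds on each copy in the support. By \eqref{eq:rounded}, a twice continuously differentiable kernel gives $\beta=1$, so \eqref{eq:rate} becomes $n^{-2/3}$.

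\subsection{Lower bounds}

We now consider fixed times and all randomized rules based on $(S_i,T_i^\star)_{i\le n}$ and $S_{n+1}$. Let $P$ be a law under which $T^\star=t_0$ and $T^\star=t_{\max}$ each have conditional probability at least $p_0>0$ at every state. For a function $f$ with values in $[0,p_0/2]$, let $Q$ move conditional mass $f(s)$ from $t_0$ to $t_{\max}$. This adds $f$ to $r_1,\ldots,r_{N-1}$. Put $\|f\|_*=\max\{\|f\|_\infty,(n\int f^2dP_S)^{1/2}\}$.

\begin{theorem}[Local lower bound]\label{thm:lower}
Suppose that $r_1(s)>\alpha$ and $\gamma(s)\ge\gamma_0>0$ under $P$, and let $c_0=\alpha p_0\gamma_0/21$. If $f(s)>0$ and
\[
\|f\|_*\,\{\Delta(s)+f(s)\}\log\{e/f(s)\}\le c_0f(s),
\]
then every rule satisfies $\max\{\Gap_P(s),\Exc_P(s),\Gap_Q(s)\}>c_0f(s)$.
\end{theorem}

The bound applies even to a rule designed for $P$ and $Q$. A cheap rule has little room to vary its risk when the margin is small, so it cannot respond to weak evidence for $Q$.

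\begin{corollary}[Minimax optimality]\label{cor:lower}
Let $\beta\ge1$ and $\alpha=0.1$. Take three fixed times with rates $1/3$, $2/3$, and $1$, and uniform states on $[0,1]^d$. For a sufficiently large H\"older radius and $c_3=40$, every rule has
\[
\sup_P\int(\Gap_P+\Exc_P)\,dP_S\gtrsim n^{-\min\{\beta/d,\ 2\beta/(2\beta+d)\}},
\]
where the supremum is over the laws satisfying the conditions for \eqref{eq:rate}.
\end{corollary}

Thus neither knowing $\beta$ nor giving up marginal validity can improve the exponent.

\section{Discussion}\label{sec:discussion}

CoMAS provides a conditional guarantee for grid-valued stopping times with data-driven bandwidths and sequential candidates. Its coverage gap and excess sampling rate can both be far smaller than the error of estimating the risks, because the margin absorbs the noise of a small bandwidth.

The results have limits. They average over the calibration sample and the randomization, and the risk given one calibration sample can fluctuate on the scale of the margin. The margin typically shrinks as the grid is refined. We have not optimized constants or run experiments, so we make no claim about performance at current sample sizes.

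For sequential candidates, we condition on the state at $t_0$ and compare with the best mixture in a given nested family. Conditioning on later states, and learning the family itself, remain open.

\appendix
\section{Technical proofs}

We use two concentration inequalities. If changing the $i$-th of several independent arguments changes $F$ by at most $d_i$, then
\begin{equation}\label{eq:mcd}
\Pp\{|F-\E F|>y\}\le2\exp\Bigl(-2y^2\Big/\sum_id_i^2\Bigr)
\end{equation}
\citep{mcdiarmid}. The empirical distribution function of $n_0$ independent uniforms is uniformly within $y$ of the identity, except with probability at most $2e^{-2n_0y^2}$ \citep{massart}.

\subsection{Proof of Proposition~\ref{prop:failure}}

\begin{proof}
(i) Let $f$ have unit RKHS norm, and let $f_+$ and $f_-$ be its largest and smallest values on the $n+1$ states. Evaluating at the two extreme states gives
\[
D_{\kappa,n}\ge\frac{c_g}{n}\sum_k\{f_+-f(S_k)\},
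\qquad
D_{\kappa,n}\ge\frac{c_g}{n}\sum_k\{f(S_k)-f_-\}.
\]
Hence $2D_{\kappa,n}\ge c_g(f_+-f_-)$. Take the supremum over $f$.

(ii) Let $t_{\max}=t_0+1$ and $\hat T^H=t_0$. Let the entropy take two values, defining groups 1 and 2, with probabilities $\alpha$ and $1-\alpha$. Let $T^\star-t_0$ be Bernoulli$(p)$, independent of the state. The additive model holds with $m_n\equiv p$ and $\kappa\equiv1$, so $D_{\kappa,n}=0$. Condition on the test state being in group 1.

Images with residual one have nonnegative scores. At trial value $t_0$ the test score is nonpositive. Since $p>\alpha$, this value is retained with probability tending to one.

At trial value $t_{\max}$, let $n_1,n_2$ be the augmented group sizes and $\bar e_1,\bar e_2$ the mean residuals. Let $\varkappa\in(0,1)$ be the Gaussian kernel between the groups. Images with residual one have a common score within each group, and the score in group 2 minus that in group 1 is
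\[
\frac{n_1n_2(1-\varkappa^2)}{(n_1+\varkappa n_2)(n_2+\varkappa n_1)}(\bar e_1-\bar e_2)+O_p(1/n).
\]
The coefficient has a positive limit, and $\sqrt n(\bar e_1-\bar e_2)$ has a nondegenerate centered normal limit. So the difference is negative for every bandwidth in the grid with probability tending to $1/2$, and likewise positive.

Images with residual zero have lower scores than the test image with probability tending to one. In the negative case the conformal $p$-value therefore tends to $p\alpha<\alpha$. In the positive case it tends to $p>\alpha$. Thus CoRAS stops at $t_0$ with limiting probability $1/2$. Its decision is independent of $T_{n+1}^\star$, so the miscoverage tends to $p/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:marginal}}

\begin{proof}
Given $K$ and the folds $I_0,\ldots,I_J$, the $n_0+1$ scores are exchangeable. A failure implies $W_{n+1}>\hat z$, in which case fewer than $K$ other scores are at least $W_{n+1}$. At most $K$ indices can have this property. The failure probability is therefore at most $\E K/(n_0+1)=\alpha$.
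\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition throughout on the states in $I_0,\ldots,I_J$. Constants $C$ depend only on $\alpha$. Define
\[
\rho(s)=\delta+\varsigma+\min_g\{B_g(s)+\sigma_g(s)\}.
\]
Then $\rho-\Delta/128\le\varepsilon\le\rho$, and so
\begin{equation}\label{eq:compare}
\Delta\le64\rho\quad\Longrightarrow\quad\rho\le2\varepsilon .
\end{equation}
Let $R_s(u)$ and $V_s(u)$ be the true risk and cost at $s$ of the pilot plan at level $u$, averaged over $\zeta$. Candidate $0$ counts as a failure, so $R_s(u)$ bounds the actual failure probability from above. Call $s$ \emph{good} if $\|\hat\mu(s)-\mu(s)\|_\infty\le3\rho(s)$.

\begin{lemma}[Pilot accuracy]\label{lem:pilot}
Each state is good with probability at least $1-\delta^2$. At a good state:
\begin{enumerate}
\item[(a)] For $u\in[\alpha/4,1)$, we have $|R_s(u)-u|\le3\rho$ and $V_s(u)\le\Phi_s(\alpha)+C(\rho+|u-\alpha|)$.
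\item[(b)] If $\Delta>24\rho$, the pilot and true pairs at level $\alpha$ agree, and $\hat\Delta\ge\Delta-3\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mcd}, $\|\hat\mu^g-\mu\|_\infty\le B_g+\sigma_g$ for all $g$, except with probability at most $4GNe^{-2q^2}\le\delta^2$. On this event $\hat B_g\le2B_g$. The selected index $g_0$ thus satisfies $\hat B_{g_0}+\sigma_{g_0}\le2B_g+\sigma_g$ for every $g$. If $g_0<g$, its error is at most $B_g+\sigma_{g_0}\le3B_g+\sigma_g$. If $g_0\ge g$, its error is at most
\[
(\hat B_{g_0}+\sigma_{g_0}+\sigma_g)+(B_g+\sigma_g)\le3(B_g+\sigma_g).
\]
Since $\mu$ is a table, converting the estimate to a table does not increase this error.

(a) Under the pilot table, the plan at level $u$ has risk $u$ and cost $\hat\Phi(u)$, where $\hat\Phi$ is the pilot frontier. The true values differ by at most $3\rho$. Evaluating the oracle mixture under the pilot table gives $\hat\Phi(\alpha+3\rho)\le\Phi_s(\alpha)+3\rho$. A convex nonincreasing function from $[0,\infty)$ to $[0,1]$ is $(1/y)$-Lipschitz on $[y,\infty)$. Taking $y=\alpha/4$ proves (a).

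(b) If $r_1\le\alpha$, then $\hat r_1\le\alpha-\Delta+3\rho<\alpha$, and both pairs are $(0,1)$. Otherwise let $(a,b)$ be the true pair. Then $\hat r_a>\alpha>\hat r_b$. Each factor in $A_k$ lies in $[-1,1]$ and changes by at most $6\rho$ under the pilot table. So $A_k$ changes by at most $24\rho$ and stays positive for $k\notin\{0,a,b\}$. These pilot points lie strictly above the line through $a$ and $b$, and hence $(a,b)$ is the pilot pair. In both cases $\hat\Delta\ge\Delta-3\rho$.
\end{proof}

Write $\E_0$ for expectation given, in addition, the images in $I_0$. Set
\[
\bar u(s)=\E_0u_J(s),\qquad [z]=|z|\,\mathbf 1\{|z|>16\varsigma\}.
\]

\begin{lemma}[Linearization]\label{lem:linear}
There are $\nu_s\in[0.9,1.1]$ and $\lambda_s\in[0,C]$, fixed under $\E_0$, such that at every good state and for all $|z|\le\alpha/2$,
\begin{align}
\bigl|R_s(u_J-z)-\alpha-\nu_s(u_J-\bar u-z)\bigr|&\le22\varepsilon(s)+[z]/2,\label{eq:risk}\\
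V_s(u_J-z)-\Phi_s(\alpha)+\lambda_s(u_J-\bar u-z)&\le C\{\varepsilon(s)+[z]\}.\label{eq:cost}
\end{align}
\end{lemma}

\begin{proof}
Since $|u_J-\alpha|\le\hat\Delta/4\le\alpha/4$, all levels below lie in $[\alpha/4,1)$. At states that are not good, set $\nu_s=1$ and $\lambda_s=0$.

\emph{Case 1: $\hat\Delta<32\rho$.} Lemma~\ref{lem:pilot}(b) gives $\Delta\le35\rho$, so $\rho\le2\varepsilon$ by \eqref{eq:compare}. Take $\nu_s=1$ and $\lambda_s=0$. By Lemma~\ref{lem:pilot}(a), the left side of \eqref{eq:risk} is at most $3\rho+|\bar u-\alpha|\le11\rho$. The left side of \eqref{eq:cost} is at most $C(\rho+|z|)$, and $|z|\le16\rho+[z]$.

\emph{Case 2: $\hat\Delta\ge32\rho$.} We first bound the bias at the selected bandwidth. The minimizer in the definition of $\rho$ qualifies in \eqref{eq:bandwidth}. As $B_g$ is nondecreasing, $\hat g$ exists and $B_{\hat g}+\delta\le\rho$. If $\Delta>64\rho$, the minimizer in \eqref{eq:eps} also qualifies, because its noise level is at most $\Delta/128+\rho\le\hat\Delta/8$. Then $B_{\hat g}+\delta\le\varepsilon$. Together with \eqref{eq:compare}, this shows that
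\begin{equation}\label{eq:selected}
B_{\hat g}+\delta\le2\varepsilon
\end{equation}
whatever the value of $\Delta$.

Next we bound the effect of clipping. Let $(a,b)$ be the pilot pair and $k\in\{a,b\}$. The unclipped residual on fold $j$ has mean at most $B_{\hat g}+3\rho\le\hat\Delta/8$ in absolute value. Let $X$ be its centered part and $w$ its weight vector, so that $q\|w\|_2\le\hat\Delta/8$. Clipping changes the residual by at most $(|X|-q\|w\|_2)_+$. By \eqref{eq:mcd}, this has mean at most $\|w\|_2\int_q^\infty2e^{-2y^2}dy\le\delta$. Hence \eqref{eq:selected} gives
\begin{equation}\label{eq:clip}
|\E_0E_{jk}-(r_k-\hat r_k)|\le2\varepsilon .
\end{equation}

On $|u-\alpha|<\hat\Delta$, the functions $R_s$ and $V_s$ are affine. Denote their slopes by
\[
\nu_s=\frac{r_a-r_b}{\hat r_a-\hat r_b},
\qquad
-\lambda_s=-\frac{v_b-v_a}{\hat r_a-\hat r_b}.
\]
The denominator is at least $2\hat\Delta\ge64\rho$, and the pilot frontier has slope at least $-1/\alpha$ there. Thus $|\nu_s-1|\le0.1$ and $0\le\lambda_s\le1/\alpha+0.1$. On the same interval,
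\[
R_s(u)-u=x(u)(r_a-\hat r_a)+\{1-x(u)\}(r_b-\hat r_b).
\]
Let $\bar u_j=\E_0u_j$ and $y_j=R_s(\bar u_j)-\alpha$. The update \eqref{eq:update} is affine in $u_{j-1}$, which is conditionally independent of fold $j$. Taking expectations and using \eqref{eq:clip}, we obtain $\bar u_j=\bar u_{j-1}-y_{j-1}+\chi_j$ with $|\chi_j|\le2\varepsilon$. Therefore $y_j=(1-\nu_s)y_{j-1}+\nu_s\chi_j$, and
\begin{equation}\label{eq:mean}
|R_s(\bar u)-\alpha|=|y_J|\le10^{-J}+\frac{1.1}{0.9}\,2\varepsilon\le4\varepsilon .
\end{equation}

We also have
\begin{equation}\label{eq:meancost}
V_s(\bar u)\le\Phi_s(\alpha)+C\varepsilon .
\end{equation}
If $\Delta\le64\rho$, this follows from Lemma~\ref{lem:pilot}(a), \eqref{eq:compare}, and $|\bar u-\alpha|\le4\varepsilon+3\rho$. If $\Delta>64\rho$, the two pairs agree. The point $(R_s(\bar u),V_s(\bar u))$ then lies on the segment of the true frontier joining $a$ and $b$, whose slope is at most $1/\alpha$ in absolute value. So \eqref{eq:mean} gives \eqref{eq:meancost}.

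If $|z|\le\hat\Delta/2$, the level $u_J-z$ stays in the affine interval, and \eqref{eq:mean} and \eqref{eq:meancost} prove the lemma. If $|z|>\hat\Delta/2\ge16\rho$, then $[z]=|z|$. In that case Lemma~\ref{lem:pilot}(a) gives
\[
|R_s(u_J-z)-R_s(u_J)+\nu_sz|\le6\rho+0.1|z|\le|z|/2,
\]
and \eqref{eq:risk} follows from its case $z=0$. The left side of \eqref{eq:cost} is at most $C(\rho+\hat\Delta+|z|)\le C|z|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the rule with $\hat z=0$, apply $\E_0$ to Lemma~\ref{lem:linear} at $z=0$ and add the probability that $s$ is not good. We turn to the conformalized rule and show that $\hat z$ is within $O(\bar\varepsilon)$ of a centered variable.

Put $\eta=150\bar\varepsilon$. We may assume $\eta\le\alpha/4$ and $\varsigma\le\alpha/20$. Otherwise the claim is trivial for large $C$, since $\varepsilon\ge\varsigma-\alpha/128$. As $\varsigma\ge q/\sqrt{n_0}$, we then have $1\le K\le n_0$. By Lemma~\ref{lem:pilot} and Markov's inequality, with probability at least $1-2\delta$ the state $s$ is good and the states that are not good have $P_S$-mass at most $\delta$. Fix such a pilot fold.

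Given the folds $I_0,\ldots,I_J$, the calibration scores are i.i.d., with survival function
\[
\bar F(z)=\int R_{s'}\bigl(u_J(s')-z\bigr)\,dP_S(s'),\qquad -1\le z\le1 .
\]
By the quantile transformation, we may write $\hat z=\min\{z:\bar F(z)\le\Upsilon\}$. Here $\Upsilon$ is the $K$-th smallest of $n_0$ uniforms that are independent of these folds. We have $\E\Upsilon=\E K/(n_0+1)=\alpha$. Also $|K/n_0-\alpha|\le3/(2n_0)\le\varsigma$, so Massart's inequality gives $|\Upsilon-\alpha|\le2\varsigma$ except with probability at most $\delta$.

Define
\[
\bar\nu=\int\nu_{s'}\,dP_S(s'),\qquad
\Xi=\int\nu_{s'}\{u_J(s')-\bar u(s')\}\,dP_S(s'),\qquad
z^\circ=\frac{\Xi+\alpha-\Upsilon}{\bar\nu}.
\]
Then $\E_0\Xi=\E_0z^\circ=0$ and $|z^\circ|\le2$. Wherever the correction is run, the map $u_{j-1}\mapsto u_j$ has Lipschitz constant at most $(\hat\Delta/2)/(2\hat\Delta)=1/4$. Changing the labels of an image $i\in I_j$, $1\le j\le J$, therefore changes $\Xi$ by at most
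\[
1.1\cdot4^{j-J}\int\max_g|w_i(s';g)|\,dP_S(s').
\]
The squares of these bounds sum to at most $1.3\varsigma^2/q^2$. By \eqref{eq:mcd}, $|\Xi|\le2\varsigma$ except with probability at most $\delta$. Hence the event $\mathcal E=\{|z^\circ|\le5\varsigma\}$ has probability at least $1-2\delta$.

The left side of \eqref{eq:risk} is at most $2$ at states that are not good. Integrating over states gives
\begin{equation}\label{eq:survival}
|\bar F(z)-\Upsilon+\bar\nu(z-z^\circ)|\le24\bar\varepsilon+[z]/2,\qquad|z|\le\alpha/2 .
\end{equation}
On $\mathcal E$, consider any $z$ with $|z-z^\circ|\le\eta$. Then $|z|\le\alpha/2$. If $|z|>16\varsigma$, we have $|z|\le\eta+5|z|/16$. So in all cases $[z]\le16\eta/11$. Since $0.9\eta>24\bar\varepsilon+8\eta/11$, inequality \eqref{eq:survival} yields $\bar F(z^\circ+\eta)<\Upsilon<\bar F(z^\circ-\eta)$. It follows that
\[
|\hat z-z^\circ|\le\eta\quad\text{and}\quad[\hat z]\le16\eta/11\qquad\text{on }\mathcal E .
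\]

Lemma~\ref{lem:linear} holds for all $z$ simultaneously, so we may substitute $z=\hat z$. On $\mathcal E$,
\begin{align*}
R_s(u_J-\hat z)-\alpha&\le\nu_s(u_J-\bar u-z^\circ)+C\{\varepsilon(s)+\bar\varepsilon\},\\
V_s(u_J-\hat z)-\Phi_s(\alpha)&\le-\lambda_s(u_J-\bar u-z^\circ)+C\{\varepsilon(s)+\bar\varepsilon\}.
\end{align*}
The linear terms are bounded and have mean zero under $\E_0$. The complement of $\mathcal E$ and the excluded pilot folds contribute at most $C\delta\le C\varepsilon(s)$. The test image is independent of the calibration data. So, given the states, the failure probability at $s$ exceeds $\alpha$, and the expected rate exceeds $\Phi_s(\alpha)$, by at most $C\{\varepsilon(s)+\bar\varepsilon\}$. Both excesses are also at most one. Averaging over the states completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
Here $J\asymp\log^2n$, $n_0\asymp n/\log^2n$, and $q,G=O(\log n)$. Split each dyadic cube $A$ of admissible side $h$ into subcubes of side $h/(4dJ^2)$. The expected count of each subcube in each fold is at least a constant times $\log^3n$. By the binomial Chernoff bound and a union bound, all counts are within a factor two of their means, except with probability at most $\delta$ for large $n$. Work on this event.

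Markov's polynomial inequality states that a polynomial of degree $J$ on an interval of length $h$ satisfies $\|p'\|_\infty\le2J^2\|p\|_\infty/h$. Apply it in each coordinate. A polynomial $p$ of degree $J$ in each coordinate then has $|p|\ge\sup_A|p|/2$ on one subcube. Consequently, for $s\in A$,
\[
p(s)^2\le\frac{CJ^{2d}}{n_0h^d}\sum_{i\in I_j:\,S_i\in A}p(S_i)^2 .
\]
The fit is therefore unique. Its weights are the minimum-norm representer of the functional $(p(S_i))_i\mapsto p(s)$, so $\|w\|_2\lesssim(nh^d)^{-1/2}$. By Cauchy--Schwarz, $\|w\|_1\lesssim1$. The weights reproduce Taylor polynomials once $J\ge\beta$. Hence $B_g\lesssim h^\beta$ and $\sigma_g\lesssim(nh^d)^{-1/2}$.

For one bandwidth, Minkowski's inequality on each cube gives
\[
\sum_{i\in I_j}\Bigl(\int|w_i|\,dP_S\Bigr)^2\le\sum_A\Bigl(\int_A\|w\|_2\,dP_S\Bigr)^2\lesssim\frac1n .
\]
Bounding the maximum over bandwidths by their sum gives $\varsigma\lesssim n^{-1/2}$.

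In \eqref{eq:eps}, the choice $h\asymp n^{-1/(2\beta+d)}$ gives $\varepsilon(s)\lesssim u_n:=n^{-\beta/(2\beta+d)}$. If $\Delta(s)\ge u_n$, take instead $h^d\asymp(\log n)^{C'}/(n\Delta(s)^2)$ with $C'$ large. This bandwidth is admissible and makes the positive part zero. The two terms of $\psi_n$ are equal at $\Delta=u_n$, so $\varepsilon\lesssim\psi_n$ uniformly in $s$. Theorem~\ref{thm:main} gives the first and last claims.

For \eqref{eq:rate}, split the range of $\Delta$ at the points $u=2^lu_n\le1$, $l\ge0$. This gives
\[
\int\psi_n\,dP_S\lesssim u_n^2+\sum_uu(nu^2)^{-\beta/d}\lesssim u_n^2+n^{-\beta/d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Suppose all three errors are at most $\eta=c_0f(s)$. All table entries below refer to $P$ at $s$, and $(a,b)$ is the true pair. Let $\hat k$ be the selected candidate and $\bar r=\E_Pr_{\hat k}$. Put $\lambda=(v_b-v_a)/(r_a-r_b)\in[\gamma_0,1/\alpha]$. By \eqref{eq:margin},
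\[
\frac{\E_PA_{\hat k}}{r_a-r_b}+\lambda(\alpha-\bar r)=\E_Pv_{\hat k}-\Phi_s(\alpha)\le\eta .
\]
Since $\bar r\le\alpha+\eta$, we obtain
\[
|\bar r-\alpha|\le\eta/\gamma_0,\qquad P\{\hat k\notin\{a,b\}\}\le2\eta/(\alpha\gamma_0).
\]
Let $\Gamma_+$ and $\Gamma_-$ be the positive and negative parts of $r_{\hat k}-\alpha$. On $\{\hat k\in\{a,b\}\}$, one of them is bounded by $\min\{r_a-\alpha,\alpha-r_b\}\le\Delta/\gamma_0$. Their means differ by $|\bar r-\alpha|$. As $3\eta/\alpha\le f(s)$, both satisfy
\[
\E_P\Gamma_\pm\le y:=\min\{1,(\Delta+f(s))/\gamma_0\}.
\]

For $u\in[0,1]$, let $P_u$ be the law perturbed by $uf$, and let $\dot\ell_u$ be the derivative of the calibration log-likelihood in $u$. Put $\sigma=2\|f\|_*/p_0$. Under $P_u$, the variable $\dot\ell_u$ is a sum of independent centered terms bounded by $\sigma$, with total variance at most $\sigma^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E_ue^{\pm\dot\ell_u/\sigma}\le e$.

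Let $\Gamma$ be either part and $F(u)=\E_u\Gamma$, which is a polynomial in $u$. Jensen's inequality under the law with density $\Gamma/F(u)$ gives the standard entropy bound
\[
|F'(u)|=|\E_u\Gamma\dot\ell_u|\le\sigma F(u)\log\{e/F(u)\},
\]
where both sides vanish if $F(u)=0$. The function $x\log(e/x)$ increases on $[0,1]$, and $y\ge f(s)$. As long as $F(u)\le2y$, the hypothesis therefore gives
\[
|F'(u)|\le2\sigma y\log\{e/f(s)\}\le4\eta/(p_0\gamma_0)<y .
\]
So $F$ cannot reach $2y$ on $[0,1]$, and the derivative bound holds throughout. Applying it to both parts yields
\[
\E_Qr_{\hat k}\ge\alpha-\eta/\gamma_0-8\eta/(p_0\gamma_0).
\]

The failure probability under $Q$ is $\E_Qr_{\hat k}+f(s)Q\{\hat k<N\}\ge\{1+f(s)\}\E_Qr_{\hat k}$. It is at most $\alpha+\eta$, so $\E_Qr_{\hat k}\le\alpha+\eta-\alpha f(s)/2$. The two bounds imply $\alpha f(s)/2\le10\eta/(p_0\gamma_0)=10\alpha f(s)/21$, a contradiction.
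\end{proof}

\subsection{Proof of Corollary~\ref{cor:lower}}

\begin{proof}
We use Assouad's averaging argument. Partition $[0,1]^d$ into cubes of side $h$, where $1/h$ is an odd integer and $nh^d\ge1$. On cube $l$, let $f_l$ be a rescaled copy of a fixed smooth bump supported inside the cube. It takes values in $[0,c'h^\beta]$ and equals $c'h^\beta$ on the concentric cube of side $h/2$. For a binary vector $\omega$, put $F_\omega=\sum_l\omega_lf_l$ and define $P_\omega$ by
\[
r_1=0.6+F_\omega,\qquad r_2=0.1+(s_1-1/2)/10+F_\omega,\qquad r_3=0 .
\]
For small $c'$ these functions lie in a fixed H\"older ball and $F_\omega\le0.01$. Because $\beta\ge1$, we also have $\partial r_2/\partial s_1\ge1/20$. Direct calculation gives $\gamma=(r_1-2r_2)/3\ge0.09$ and $\Delta=|r_2-0.1|$. Thus $P_S\{\Delta\le u\}\le40u$, and we may take $p_0=0.05$.

Let $\varrho\in[h^\beta,1/2]$ satisfy $\varrho\sqrt{nh^d}=O(\log^{-2}n)$. Consider a state $s$ in the concentric part of cube $l$ with $|s_1-1/2|\le\varrho$. If $\omega_l=0$, then $\Delta(s)+f_l(s)\le2\varrho$ and $\|f_l\|_*\le f_l(s)\sqrt{nh^d}$. For large $n$, Theorem~\ref{thm:lower} therefore applies to $P_\omega$ and the law obtained by switching $\omega_l$ to one. Averaging over $\omega$, the mean of $\Gap(s)+\Exc(s)$ is at least $c_0c'h^\beta/2$.

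One layer of cubes is centered on $\{s_1=1/2\}$, so such states have volume at least a constant times $\varrho$. Some $P_\omega$ thus has integrated error at least a constant times $\varrho h^\beta$. Taking $\varrho=h^\beta$ and $h\asymp(n\log^4n)^{-1/(2\beta+d)}$ gives the exponent $2\beta/(2\beta+d)$. Taking $\varrho=\log^{-2}n$ and $h\asymp n^{-1/d}$ gives the exponent $\beta/d$.
\end{proof}

\end{document}
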